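# On the sharp modulus of stability of long-run average optimal control problems under Hölder controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider long-run average optimal control problems on a torus, with a Lipschitz running cost and unperturbed dynamics of class $C^{1,\beta}$ in the state. Points at distance $r$ are assumed to be connectable in time $O(r^\alpha)$, $0<\alpha<1$. We show that adding a Lipschitz term $\varepsilon f_1$ to the dynamics changes the optimal value by $O(\omega(\varepsilon))$, where $\omega(\varepsilon)=\varepsilon^\alpha|\log\varepsilon|^{\alpha-1}$, and increases it by at most $o(\omega(\varepsilon))$. Both estimates are sharp for every $\alpha\le 1/2$. For $\alpha=1/k$, $k=2,3,\dots$, the first is attained by a bracket generating system with trigonometric polynomial data. The logarithmic factor can be lost if the dynamics are only Lipschitz or if a state constraint is imposed.

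## 1. Introduction

Let a control system depend on a small parameter $\varepsilon\ge0$:
$$y'(t)=f^\varepsilon(u(t),y(t)),\qquad f^\varepsilon=f_0+\varepsilon f_1. \tag{1.1}$$
The controls are measurable functions with values in a compact metric space $U$. The state lies on the torus $Y=\mathbf T^m=\mathbf R^m/(2\pi\mathbf Z)^m$. We study the optimal value
$$G^*(\varepsilon)=\inf_{(u,y)}J(u,y),\qquad J(u,y)=\liminf_{S\to\infty}\frac1S\int_0^Sq(u(t),y(t))\,dt, \tag{1.2}$$
the infimum being over all solutions of (1.1). The functions $f_0,f_1,q$ are continuous, and Lipschitz in $y$ uniformly in $u$. The system with $\varepsilon=0$ is called *reduced*.

Gaitsgory, Mammadov and Manic [8] studied this problem, with a state constraint in $\mathbf R^m$ and a continuous cost, under two hypotheses on the reduced system. The first is a qualitative controllability condition. It makes each semi-infinite linear programming approximation of (1.2) stable, with a constant that may depend on the approximation. The second, their Assumption I, requires $\operatorname{co}f_0(U,y)$ to contain a fixed ball about the origin. It gives
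$$|G^*(\varepsilon)-G^*(0)|\le C\varepsilon. \tag{1.3}$$

Assumption I excludes every system that needs Lie brackets to move in some direction. We ask what replaces (1.3) for such systems.

Suppose that the reduced system joins points at distance $r$ in time $O(r^\alpha)$, $\alpha<1$. Correcting the effect of the perturbation once per unit of time gives the estimate $C\varepsilon^\alpha$, and one might expect this to be the answer. We show that it is never sharp when $D_yf_0$ is Hölder continuous. The correct modulus is
$$\omega(\varepsilon)=\frac{\varepsilon^\alpha}{|\log\varepsilon|^{1-\alpha}},$$
and the two signs behave differently:
$$-C\omega(\varepsilon)\le G^*(\varepsilon)-G^*(0)\le o(\omega(\varepsilon)). \tag{1.4}$$
For each $\alpha\le1/2$, examples on $\mathbf T^4$ show that neither side can be improved in this class. For $\alpha>1/2$ the hypothesis implies Assumption I, and (1.3) holds.

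Continuous dependence of ergodic constants was studied in [2] and [9] under ellipticity or controllability hypotheses. Continuity of optimal costs and ergodic problems for bracket generating systems are treated in [1], [5] and [12]. Hölder stability of the invariant measures of perturbed toral rotations is obtained in [13]. The estimate $C\varepsilon^\alpha$ is routine, and we do not claim it as new. We know of no earlier improvement of it in this generality, nor of the asymmetry in (1.4).

Our argument rests on the concavity of $r^\alpha$, which makes a few large corrections cheaper than many small ones. By Carathéodory's theorem, the linearized effect of the perturbation over an interval of any length is cancelled by $m+1$ impulses. This device goes back to Neustadt's work on minimum fuel problems [11]. Linearization is always accurate on intervals of length $c|\log\varepsilon|$. Along a typical optimal trajectory of the reduced system, Oseledets' theorem permits much longer intervals.

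Section 2 establishes (1.4). Section 3 proves its sharpness and shows that the hypotheses cannot be dropped. Two lemmas are proved in Section 4.

We end this section with some conventions. The numbers $M\ge1$ and $L\ge1$ are a common bound and a common Lipschitz constant of $f_0,f_1,q$. The letters $c,C$ denote positive constants independent of $\varepsilon$, and $a\asymp b$ means $cb\le a\le Cb$. A *relaxed control* takes values in the probability measures on $U$, and $f^\varepsilon(u,y)$, $q(u,y)$ then denote integrals. On a bounded interval, a relaxed trajectory and its cost can be approximated uniformly by ordinary ones with the same initial point [14].

## 2. Perturbation analysis under Hölder controllability

We continue the numbering of assumptions in [8].

**Assumption II.** There are $\alpha\in(0,1]$ and $C_0$ such that the reduced system can be steered from any $y_1\in Y$ to any $y_2\in Y$ in time at most $C_0|y_1-y_2|^\alpha$.

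**Assumption III.** The derivative $D_yf_0$ is continuous in $(u,y)$, and Hölder continuous in $y$ with an exponent $\beta\in(0,1]$, uniformly in $u$.

For example, let $f_0=\sum u_iX_i(y)$, where $U$ is a neighborhood of the origin and the $X_i$ are smooth fields whose brackets of length at most $k$ span $\mathbf R^m$ everywhere. Then both assumptions hold, with $\alpha=1/k$ (see [10]).

**Theorem 2.1.** *Let Assumption II hold with $\alpha\in(0,1)$, and let Assumption III hold. Then*
$$|G^*(\varepsilon)-G^*(0)|\le C\omega(\varepsilon),\qquad \varepsilon\in(0,\bar\varepsilon), \tag{2.1}$$
*where $C$ and $\bar\varepsilon>0$ depend only on $m,L,M$ and the constants in the assumptions. Moreover,*
$$\limsup_{\varepsilon\downarrow0}\frac{G^*(\varepsilon)-G^*(0)}{\omega(\varepsilon)}\le0. \tag{2.2}$$

The proof closes this section. We first estimate the cost of turning a broken approximate trajectory into a true one.

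**Lemma 2.2.** *Under Assumption II there is a constant $C$ with the following property. Let $u$ be a relaxed control. Let $\tilde y:[0,\infty)\to Y$ be right continuous, with jumps of lengths $j_i\le j$ at a locally finite set of times $t_i>0$, and absolutely continuous between them. Suppose that $\varepsilon\in[0,1]$, $\rho\in(0,1]$ and*
$$|\tilde y'-f^\varepsilon(u,\tilde y)|\le\rho\ \text{ a.e.},\qquad C\varepsilon(\rho+j)^\alpha\le\rho. \tag{2.3}$$
*Then*
$$G^*(\varepsilon)\le J(u,\tilde y)+C\rho^\alpha+C\limsup_{S\to\infty}\frac1S\sum_{t_i\le S}(\rho^\alpha+j_i^\alpha).$$

The proof is in Section 4.

**Proposition 2.3.** *Under Assumption II, $|G^*(\varepsilon)-G^*(0)|\le C\varepsilon^\alpha$ for small $\varepsilon$. If $\alpha>1/2$, then Assumption I and (1.3) hold.*

*Proof.* A trajectory of either of the systems $f_0$, $f^\varepsilon$ satisfies (2.3) for the other one, with $\rho=M\varepsilon$ and $j=0$, when $\varepsilon$ is small. This gives the first claim.

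Suppose that $0$ is not interior to $\operatorname{co}f_0(U,y)$ for some $y$. There is then a unit vector $p$ with $p\cdot f_0(u,y)\ge0$ for all $u$. Reduced trajectories starting at $y$ satisfy $p\cdot(y(t)-y)\ge-LMt^2/2$. Reaching $y-rp$ therefore takes time at least $c\sqrt r$ for small $r$, and so $\alpha\le1/2$.

Thus $\alpha>1/2$ implies Assumption I, by compactness. Assumption I is Petrov's condition, which gives Assumption II with $\alpha=1$ (see [4, Chapter IV]). The first claim now yields (1.3). ∎

**Lemma 2.4.** *Let a matrix function $A$ and a vector function $F$ be measurable on $I=[a,a+T]$, with $\|A\|\le L$ and $|F|\le M$. Let $\Phi(t,s)$ be the transition matrix of $A$. There is a vector measure $\mu$ on $I$, of total variation at most $2MT$, such that*
$$\int_I\Phi(a,s)\,\mu(ds)=0 \tag{2.4}$$
*and such that $v(t)=\int_{[a,t]}\Phi(t,s)\,\mu(ds)$ has the following properties. It vanishes at both ends of $I$. It has at most $m+1$ jumps, each of length at most $MT$. Between the jumps it satisfies $v'=Av+F$.*

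*Proof.* The mean value of an integrable function with values in $\mathbf R^m$ belongs to the convex hull of its range. By Carathéodory's theorem, there are $t_0,\dots,t_m\in(a,a+T)$ and weights $p_i\ge0$ with sum $1$ such that
$$\frac1T\int_I\Phi(a,s)F(s)\,ds=\sum_{i=0}^mp_i\Phi(a,t_i)F(t_i).$$
Take $\mu=F(s)\,ds-T\sum_ip_iF(t_i)\delta_{t_i}$. ∎

For the rest of the section, assume the hypotheses of Theorem 2.1. Fix $\sigma>0$ so small that
$$(1-\sigma)(1+\beta)>1+\sigma,\qquad \alpha(1-\sigma)>\sigma,\qquad 1-\sigma>\alpha(1+\sigma). \tag{2.5}$$
Let $\{\varepsilon',\varepsilon''\}=\{0,\varepsilon\}$, and let $(u,y)$ be a relaxed solution of the system $f^{\varepsilon'}$. Put
$$A(t)=D_yf_0(u(t),y(t)),\qquad F(t)=\frac{\varepsilon''-\varepsilon'}{\varepsilon}f_1(u(t),y(t)).$$
Call an interval of length at least $1$ *good* if the function $v$ of Lemma 2.4 satisfies $|v|\le\varepsilon^{-\sigma}$ on it.

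**Proposition 2.5.** *Suppose that $[0,\infty)$ is divided into good intervals whose lengths $T_1,T_2,\dots$ are bounded. Then, for $\varepsilon<\bar\varepsilon$,*
$$G^*(\varepsilon'')\le J(u,y)+C\varepsilon^\alpha\Lambda+C\varepsilon^{\alpha(1+\sigma)},\qquad \Lambda=\limsup_{n\to\infty}\frac{T_1^\alpha+\dots+T_n^\alpha}{T_1+\dots+T_n}.$$
*The constants $C,\bar\varepsilon$ depend neither on $(u,y)$ nor on the intervals.*

*Proof.* Join the functions $v$ of the successive intervals and put $\tilde y=y+\varepsilon v$. Between the jumps, $\tilde y'=f^{\varepsilon''}(u,y)+\varepsilon Av$. By Assumption III and (2.5), for small $\varepsilon$,
$$|\tilde y'-f^{\varepsilon''}(u,\tilde y)|\le C|\varepsilon v|^{1+\beta}+\varepsilon L|\varepsilon v|\le C\varepsilon^{(1-\sigma)(1+\beta)}\le\varepsilon^{1+\sigma}=:\rho.$$
All jumps of $\tilde y$ have length at most $j=2\varepsilon^{1-\sigma}$. The second inequality in (2.5) therefore gives the second condition in (2.3).

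The $n$th interval contains at most $m+1$ jumps, each of length at most $\varepsilon MT_n$. Also,
$$J(u,\tilde y)\le J(u,y)+L\varepsilon^{1-\sigma}\le J(u,y)+L\rho^\alpha.$$
Lemma 2.2 gives the result. ∎

*Proof of Theorem 2.1.*

**1.** Put $T_0=\frac{\sigma}{2L}|\log\varepsilon|$. On an interval of length $T_0$,
$$|v|\le2MT_0e^{LT_0}=2MT_0\,\varepsilon^{-\sigma/2}.$$
Hence all such intervals are good for small $\varepsilon$. Apply Proposition 2.5 with $\Lambda=T_0^{\alpha-1}$ and take the infimum over $(u,y)$. The two choices of $(\varepsilon',\varepsilon'')$ give (2.1).

**2.** To prove (2.2), take $\varepsilon'=0$. Let $\mathcal X$ be the space of relaxed solutions of the reduced system on $\mathbf R$, with weak\* convergence of controls and locally uniform convergence of trajectories. It is compact and metrizable, and the time shift is a continuous flow on it. The function $\bar q=\int_0^1q(u,y)\,dt$ and the cocycle $\Phi(t,0)$ are continuous on $\mathcal X$.

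Time averages along nearly optimal solutions show that the minimum of $\int\bar q\,d\nu$ over invariant probability measures $\nu$ is at most $G^*(0)$. Choose an ergodic minimizer $\nu$. By Birkhoff's theorem, $J\le G^*(0)$ holds $\nu$-almost everywhere.

We use Oseledets' theorem in the following form (see [3, Chapters 3 and 4]). There are real exponents $\lambda_i$ and, at almost every point of $\mathcal X$, at most $m$ projections $\Pi_i$ with sum the identity, with the following property. For each $\delta>0$, some finite measurable function $K_\delta$ on $\mathcal X$ satisfies
$$\|\Phi(t,0)\Pi_i\Phi(0,s)\|\le K_\delta\,e^{\lambda_i(t-s)+\delta\max(s,t)},\qquad s,t\ge0.$$

On an interval $[0,T]$, we have
$$v(t)=\sum_i\int_{[0,t]}\Phi(t,0)\Pi_i\Phi(0,s)\,\mu(ds).$$
By (2.4), each term is also equal to minus the corresponding integral over $(t,T]$. Use this second expression when $\lambda_i>0$, and the first otherwise. This gives
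$$|v(t)|\le2mMTK_\delta e^{\delta T},\qquad 0\le t\le T. \tag{2.6}$$

**3.** Fix an integer $n\ge1$. Put $\delta=L/n$ and $T=nT_0$, so that $e^{\delta T}=\varepsilon^{-\sigma/2}$. Choose $K$, independent of $\varepsilon$, with $\nu(K_\delta>K)\le1/n$.

For small $\varepsilon$, (2.6) shows that $[iT,(i+1)T]$ is good whenever the solution shifted by $iT$ satisfies $K_\delta\le K$. By Birkhoff's theorem for the shift by $T$, the frequency of the other indices $i$ exists almost everywhere and has mean at most $1/n$. Hence there is a solution for which this frequency is at most $1/n$ and $J\le G^*(0)$.

Split each of its exceptional intervals into $n$ intervals of length $T_0$. These are good by step 1, and
$$\Lambda\le T_0^{\alpha-1}(n^{\alpha-1}+n^{-1}).$$
By Proposition 2.5, the upper limit in (2.2) is at most $Cn^{\alpha-1}$, with $C$ independent of $n$. Let $n\to\infty$. ∎

**Remark 2.6.** The value $G^*(\varepsilon)$ is the minimum of $\int q\,d\gamma$ over the convex compact feasible set $W(\varepsilon)$ of the linear program in [7, 8]. The constants in (2.1) depend on $q$ only through $L$ and $M$. By the minimax theorem, the Hausdorff distance between $W(\varepsilon)$ and $W(0)$ in the Kantorovich metric is thus $O(\omega(\varepsilon))$. We make no corresponding claim for the semi-infinite approximations.

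## 3. Sharpness of the estimates for driftless systems

Throughout this section, $k\ge2$ is a real number, $\alpha=1/k$ and $m=4$.

**Theorem 3.1.** *(i) There is a problem satisfying Assumptions II and III such that*
$$G^*(\varepsilon)-G^*(0)\le-c\,\omega(\varepsilon)\quad\text{for all small }\varepsilon>0.$$

*(ii) Let $\kappa$ be a positive function with $\kappa(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There are a problem satisfying Assumptions II and III and a sequence $\varepsilon_n\to0$ such that*
$$G^*(\varepsilon_n)-G^*(0)\ge\kappa(\varepsilon_n)\,\omega(\varepsilon_n).$$

*If $k$ is an integer, both reduced systems are driftless and their brackets of length at most $k$ span $\mathbf R^4$. The data are then trigonometric polynomials in $y$ in (i), and of class $C^\infty$ in (ii).*

All our examples have the same form. Write $y=(x_1,x_2,\theta,w)$ and $z=\tan(\theta/2)$. The fields
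$$\partial_z=(1+\cos\theta)\partial_\theta,\qquad z\partial_z=\sin\theta\,\partial_\theta$$
are analytic on the whole circle. Let $[t]^r$ mean $t^r$ if $k$ is an integer, and $|t|^r$ otherwise. Put
$$U=\Big\{u\in\mathbf R^5:\sum_{i=0}^4|u_i|\le1\Big\},\qquad f_0=\sum_{i=0}^4u_iX_i,\qquad f_1=\partial_z,$$
$$X_1=\partial_{x_1},\quad X_2=\partial_{x_2},\quad X_3=\partial_w,\quad X_4=[\sin w]^{k-1}\partial_\theta,$$
$$q=K(3-u_0-\cos\theta-\cos w)-g(x).$$
The field $X_0$, the function $g$ and the constant $K>0$ will be specified in each case.

Assumption II holds for every $X_0$. Indeed, $x$ and $w$ can be moved at unit speed. To change $\theta$ by $\pm\pi r^k$, $0<r\le1$, first move $w$ by at most $r$ to a point where $|\sin w|\ge r/2$. Then follow $\pm X_4$ for a time $O(r)$, and restore $w$. For integer $k$, the bracket $\operatorname{ad}_{X_3}^{k-1}X_4$ is a nonzero multiple of $\partial_\theta$ wherever $X_4$ vanishes.

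Lower bounds on $G^*$ will come from weak duality, in the following form. Let $\Omega=\{|\theta|<\pi/2,\ |w|<\pi/2\}$. On this set $|z|<1$, $dz/d\theta\le1$ and $|\sin w|\ge|w|/2$.

**Lemma 3.2.** *Given Lipschitz $X_0$ and $g$ and a number $C$, there is $K$ with the following property. Let $\varepsilon\in[0,1]$ and $|\Gamma|\le1$. Suppose that a locally Lipschitz function $\psi$ on $\Omega$ satisfies, almost everywhere,*
$$|\psi|\le C,\qquad |X_i\psi|\le C\quad(0\le i\le4),\qquad (X_0+\varepsilon\partial_z)\psi\ge g+\Gamma.$$
*Then $G^*(\varepsilon)\ge\Gamma$.*

The proof is in Section 4. Below, $\operatorname{med}$ denotes the middle one of three numbers. Differential inequalities for a maximum or a median can be checked separately on the sets where each argument attains it.

*Proof of Theorem 3.1(i).*

**1. The data.** Write $c_i=\cos x_i$ and put
$$h=\sin x_1\sin x_2,\qquad B=c_2-c_1,\qquad D=1-c_1c_2,$$
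$$P=\tfrac14(1+c_1)(1+c_2),\qquad Q=\tfrac14(1-c_1)(1-c_2),$$
$$H=c_2\sin x_1\,\partial_{x_1}-c_1\sin x_2\,\partial_{x_2}.$$
Then $P,Q\in[0,1]$, $D\in[0,2]$ and $|B|\le2$. Direct computation gives
$$Hh=0,\qquad HP=-BP,\qquad HB=2(P-Q)D,\qquad 16PQ=h^2. \tag{3.1}$$
Take
$$X_0=H+(kBz-[h]^kD)\partial_z+\sin w\,\partial_w,\qquad g=hP^kD-h^2.$$
Assumption III holds. Where $h>0$, (3.1) gives
$$(X_0+\varepsilon\partial_z)(P^kz)=P^k(\varepsilon-h^kD). \tag{3.2}$$

The orbits of $H$ with small $h>0$ pass near four saddles. Near three consecutive ones, $z$ is in turn contracted, left neutral and expanded. The perturbation accumulates at the neutral saddle for a time of order $|\log h|$, and the resulting displacement cannot be corrected cheaply before or after.

**2. The reduced value is zero.** Resting at the origin with $u_0=1$ gives $G^*(0)\le0$. For the reverse inequality, define on $\Omega\cap\{h>0\}$
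$$s=-P^kz/h^k,\qquad \psi_0=h\operatorname{med}(s,B-3,B+3).$$
Put $\psi_0=0$ where $h\le0$. Then $|\psi_0|\le5h_+$, where $h_+=\max(h,0)$.

Where $|s-B|\le3$, (3.2) gives $X_0\psi_0=hP^kD\ge g$. Where $|s-B|\ge3$, we have $|s|\ge1$. Since $|z|<1$, this forces $P\ge h$, and so $Q\le h/16$. There,
$$X_0\psi_0=2h(P-Q)D\ge hP^kD-4hQ\ge g.$$

For $\delta\in(0,1)$, put
$$\psi=\max\{\psi_0,\ |w|-9h_++\delta\}.$$
The first argument can attain the maximum only where $|w|+\delta\le14h_+$. In particular, $\psi$ is locally Lipschitz. Where the second argument attains it, $|w|+\delta\ge4h_+$, and
$$X_0\psi=|\sin w|\ge2h_+-\delta\ge g-\delta.$$
Thus $X_0\psi\ge g-\delta$ almost everywhere.

The functions $\psi$ and $X_i\psi$ are bounded independently of $\delta$. This needs checking only for $i=1,2,4$ on the set where $\psi=hs$. On that set $|s|\le5$, and
$$\partial_{x_1}(hs)=s\big[-k(1-c_1)\sin x_2+(1-k)\partial_{x_1}h\big].$$
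A symmetric formula holds for $x_2$. Also,
$$|X_4(hs)|\le|w|^{k-1}h^{1-k}\le14^{k-1}.$$
Lemma 3.2 now gives one $K$ for which $G^*(0)\ge-\delta$ for every $\delta$. Hence $G^*(0)=0$.

**3. Estimates on closed orbits.** For $0<\lambda\le1/2$, consider the closed orbit $\{h=\lambda\}$ of $H$ in $(0,\pi)^2$. Along it, $|x_1'|=(\sin^2x_1-\lambda^2)^{1/2}$. Its period is therefore
$$T=4\int_{\arcsin\lambda}^{\pi/2}\frac{d\xi}{\sqrt{\sin^2\xi-\lambda^2}}\asymp|\log\lambda|.$$
The same substitution gives $\int_0^T\sin x_i\,dt=2\pi$ for $i=1,2$. Put
$$I_0=\int_0^TP^k\,dt,\qquad I_1=\int_0^TP^kD\,dt.$$
The orbit spends a quarter of its period in $(0,\pi/2)^2$, where $P\ge1/4$. Hence $I_0\asymp|\log\lambda|$. Next,
$$P^kD\le(P+Q)D=\tfrac12(1-c_1^2c_2^2)\le\tfrac12(\sin x_1+\sin x_2),$$
so $I_1\le2\pi$. The arc $\pi/3\le x_1\le\pi/2$, $x_2<\pi/2$ takes time at least $\pi/6$, and on it $P\ge1/4$ and $D\ge1/2$. Hence $I_1\asymp1$.

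The positive continuous function $\lambda\mapsto\lambda^kI_1/I_0$ is thus of order $\lambda^k/|\log\lambda|$. For every small $\varepsilon>0$, we can choose $\lambda$ with
$$\varepsilon I_0=\lambda^kI_1,\qquad \lambda\asymp(\varepsilon|\log\varepsilon|)^{\alpha}. \tag{3.3}$$
Since $D\le2$, we have $\varepsilon\le2\lambda^k$.

**4. A periodic solution of the perturbed system.** By (3.1), $HP$ vanishes on the orbit only at its two points with $x_1=x_2$. Start the orbit at the minimum of $P$. Then $P(t)$ first increases and then decreases on $[0,T]$.

Take $u=(1,0,0,0,0)$ and $w=0$. By (3.2) and (3.3), the formula
$$z(t)=P(t)^{-k}\int_0^tP^k(\varepsilon-\lambda^kD)\,d\tau=-P(t)^{-k}\int_t^TP^k(\varepsilon-\lambda^kD)\,d\tau$$
defines a $T$-periodic solution of (1.1). Use the first expression while $P$ increases, and the second while it decreases. This gives $|z|\le2\lambda^kT$.

Since $1-\cos\theta\le2z^2$, for small $\varepsilon$ we obtain
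$$G^*(\varepsilon)\le-\frac{\lambda I_1}{T}+\lambda^2+8K\lambda^{2k}T^2\le-\frac{c\lambda}{|\log\lambda|}.$$
By (3.3), the last expression is of order $-\omega(\varepsilon)$. ∎

The second example reproduces this mechanism along a single optimal motion, at a sparse sequence of scales. It uses a sum of coboundaries over a Liouville rotation, a standard construction going back to [6].

*Proof of Theorem 3.1(ii).*

**1. The data.** Fix smooth $2\pi$-periodic functions $b,\varphi$ with values in $[0,1]$. Let $b=0$ on $[0,1]$ and $b=1$ on $[\pi,\pi+1]$. Let $\varphi$ be supported in $[0,1]$ modulo $2\pi$, with mean value $\bar\varphi>0$. Define periodic functions $B,E$ by
$$B'(t)=\varphi(t)-\varphi(t-\pi),\qquad E'=\bar\varphi-\varphi,\qquad B(0)=E(0)=0.$$
Then $0\le B\le1$ and $|E|\le1$.

We choose integers $r_n$ and numbers $\tau_n\in(0,1]$ inductively, starting from $r_1=2$. Given $r_1,\dots,r_n$, put
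$$\phi_n=r_nx_2-\Big(\sum_{j\le n}\frac{r_n}{r_j}\Big)x_1,\qquad d_n=\exp\Big(-\sum_{2\le j\le n}r_j\Big).$$
Choose $\tau_n$ so small that
$$\|\tau_nb'(\phi_n)\|_{C^n}\le\frac{2^{-n}\bar\varphi d_n}{6r_n}. \tag{3.4}$$
Then choose a multiple $r_{n+1}\ge4r_n$ of $r_n$ so large that
$$2\exp\Big(-\frac{\tau_nr_{n+1}}{2r_n}\Big)\le r_{n+1}^{-k},\qquad \sup_{\varepsilon\le1/r_{n+1}}\kappa(\varepsilon)\le\tfrac12\bar\varphi d_n\tau_n. \tag{3.5}$$
Take $g=0$ and
$$H=\partial_{x_1}+\Big(\sum_j\frac1{r_j}\Big)\partial_{x_2},\qquad a=\sum_j\tau_jb'(\phi_j),\qquad X_0=H+az\partial_z+\sin w\,\partial_w.$$
By (3.4), $a$ is smooth. Since $q\ge0$ and the set $\{\theta=w=0\}$ is invariant under $X_0$, we have $G^*(0)=0$.

The constants $\nu_n=H\phi_n$ satisfy
$$r_n/r_{n+1}\le\nu_n\le2r_n/r_{n+1}\le1/2.$$
By (3.4), the tail $a_n=\sum_{j>n}\tau_jb'(\phi_j)$ satisfies $|a_n|\le\bar\varphi d_n\nu_n/6$.

**2. A lower bound at the $n$th scale.** Put
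$$\lambda=(2e^{-\tau_n/\nu_n})^{\alpha},\qquad \varepsilon_n=\nu_n\lambda^k,\qquad P=\exp\Big(-\sum_{j\le n}\frac{\tau_j}{\nu_j}b(\phi_j)\Big),\qquad s=\frac{Pz}{\lambda^k}.$$
By (3.5), $\varepsilon_n\le\lambda\le1/r_{n+1}$. Below, $B,E,\varphi$ are evaluated at $\phi_n$. Since $\tau_j/\nu_j\le r_{j+1}$, we have $d_n\varphi\le P\le1$. The field $V=X_0+\varepsilon_n\partial_z$ satisfies
$$Vs=a_ns+\nu_nP.$$
On $\Omega$, define
$$\psi_0=\lambda\big[\operatorname{med}(s,B-2,B+2)+d_nE\big],\qquad \psi=\max\{\psi_0,\ |w|-9\lambda\}.$$
Note that $|\psi_0|\le4\lambda$.

Where $|s-B|\le2$, we have $|s|\le3$ and $Vs\ge\nu_nd_n\varphi-3|a_n|$. Where $|s-B|\ge2$, we have $|s|\ge1$, and so $P\ge\lambda^k>e^{-\tau_n/\nu_n}$. There $b(\phi_n)\ne1$, and hence $VB=\nu_n\varphi\ge\nu_nd_n\varphi$. Since $VE=\nu_n(\bar\varphi-\varphi)$, both cases give
$$V\psi_0\ge\lambda(\bar\varphi d_n\nu_n-3|a_n|)\ge\Gamma_n:=\tfrac12\bar\varphi d_n\lambda\nu_n.$$
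Where $\psi=|w|-9\lambda$, we have $|w|\ge5\lambda$ and $V\psi=|\sin w|\ge\Gamma_n$.

The functions $\psi$ and $X_i\psi$ are bounded independently of $n$. For $i=0,3$ this is immediate. Where $\psi=\psi_0$, we have $|w|\le13\lambda$, so $|X_4\psi|\le13^{k-1}$. Finally, $|\nabla\phi_j|\le2r_j$ gives
$$|\nabla_x\psi_0|\le C\lambda\sum_{j\le n}\frac{r_j}{\nu_j}\le2C\lambda r_{n+1}\le2C.$$
By Lemma 3.2, one $K$ gives $G^*(\varepsilon_n)\ge\Gamma_n$ for all $n$.

**3. Conclusion.** We have $\lambda\nu_n=\varepsilon_n^\alpha\nu_n^{1-\alpha}$ and $|\log\varepsilon_n|\ge\tau_n/\nu_n$. Together with (3.5), these give
$$\Gamma_n\ge\tfrac12\bar\varphi d_n\tau_n^{1-\alpha}\omega(\varepsilon_n)\ge\kappa(\varepsilon_n)\omega(\varepsilon_n).\qquad∎$$

The last proposition explains why Theorem 2.1 uses smoother data than [8] and has no state constraint.

**Proposition 3.3.** *Let $\alpha\in(0,1/2]$.*

*(i) Under Assumption II alone, one can have $G^*(\varepsilon)-G^*(0)\ge\alpha\varepsilon^\alpha$ for all small $\varepsilon$.*

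*(ii) The same can occur under Assumption III if the state is constrained to a box, even when Assumption II holds with trajectories that stay in the box.*

*(iii) If $q$ is only continuous, Assumptions II and III imply no modulus of continuity for $G^*$ at $0$.*

*Proof.* (i) Take $g=0$ and $X_0=|\sin\theta|\partial_\theta+\sin w\,\partial_w$, whose first term equals $|z|\partial_z$. Then $G^*(0)=0$. Put
$$N=|z|+|w|^k+\varepsilon,\qquad \psi=zN^{\alpha-1}+k|w|.$$
Since $|w|^{k-1}\le N^{1-\alpha}$, we have
$$\alpha N^{\alpha-1}\le\partial_z\psi\le N^{\alpha-1},\qquad |\partial_w(zN^{\alpha-1})|\le k-1.$$
Thus $\psi$ and $X_i\psi$ are bounded on $\Omega$ independently of $\varepsilon$. Moreover,
$$(X_0+\varepsilon\partial_z)\psi\ge\alpha N^{\alpha-1}(|z|+\varepsilon)+|w|/2\ge\alpha N^\alpha\ge\alpha\varepsilon^\alpha.$$
Apply Lemma 3.2.

(ii) Take $X_0=\sin\theta\,\partial_\theta+\sin w\,\partial_w$ and the box $[0,1]^3\times[-1,1]$. On the box this system coincides with the one in (i), so the lower bound persists. The origin still gives $G^*(0)=0$. The steering argument for Assumption II can be carried out within the box. For small $\varepsilon$, the control $u_4$ holds the state at $\theta=0$, $w=1$, so the problem is feasible.

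(iii) Use the system of (ii) on the torus. Take $q=\kappa(R)$, where $R=|\theta|+|w|$ and $\kappa$ is any continuous increasing function with $\kappa(0)=0$. Then $G^*(0)=0$.

For $0<\varepsilon\le1/4$, we have $|R'|\le3$, and $\theta'\ge\varepsilon/2$ on $\{R\le\varepsilon/2\}$. Each visit to this set lasts a time at most $2$, of which at most $4\varepsilon$ is spent in $\{R\le\varepsilon^2\}$. A visit that enters the smaller set also spends at least $\varepsilon/12$ outside it. Hence $G^*(\varepsilon)\ge\kappa(\varepsilon^2)/49$, which can tend to zero arbitrarily slowly. ∎

## 4. Proofs of Lemmas 2.2 and 3.2

*Proof of Lemma 2.2.* Adding a constant to $q$, we may assume that $0\le q\le2M$. Cut $[0,\infty)$ at the integers and at the times $t_i$. We construct an ordinary solution of (1.1) in stages, one for each piece $[s,s')$. Each stage will start within distance $\rho$ of $\tilde y(s)$.

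First apply an ordinary control approximating $u$ on $[s,s')$. By Gronwall's inequality and relaxation, it can be chosen so that the state ends within $C_1\rho$ of $\tilde y(s'-)$ and the cost is at most
$$\int_s^{s'}q(u,\tilde y)\,dt+C_1\rho.$$

Let $j'\le j$ be the length of the jump at $s'$, possibly zero. Next apply a control that would steer the reduced system from the current point to $\tilde y(s')$, in time
$$\tau\le C_0(C_1\rho+j')^\alpha.$$
We may also take $\tau\le C_0(\operatorname{diam}Y)^\alpha$. This maneuver costs at most $2M\tau$. In the system (1.1), it misses its target by at most $\varepsilon M\tau e^{L\tau}\le C_2\varepsilon\tau$. If the constant in (2.3) is large enough, this error is at most $\rho$, and the next stage can begin.

Let $S$ be an integer. The stages corresponding to $[0,S]$ last a time at least $S$, and there are at most $S+\#\{t_i\le S\}$ of them. Their total cost is at most
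$$\int_0^Sq(u,\tilde y)\,dt+CS\rho^\alpha+C\sum_{t_i\le S}(\rho^\alpha+j_i^\alpha).$$
Since $q\ge0$, their average cost is at most this quantity divided by $S$. Take the lower limit as $S\to\infty$. ∎

*Proof of Lemma 3.2.* Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-\pi/2,\pi/2)$. Then $\eta=\chi(\theta)\chi(w)\psi$, extended by zero, is Lipschitz on $Y$.

Put $V=X_0+\varepsilon\partial_z$. There is $C'$, depending only on $C$, $X_0$, $g$ and $\chi$, such that almost everywhere
$$|X_i\eta|\le C',\qquad V\eta\ge g+\Gamma-C'.$$
Where $|\theta|<1$ and $|w|<1$, we have $V\eta\ge g+\Gamma$. Elsewhere, $2-\cos\theta-\cos w\ge1-\cos1$.

Since $\sum_{i\ge1}|u_i|\le1-u_0$ on $U$,
$$\nabla\eta\cdot f^\varepsilon=V\eta+(u_0-1)X_0\eta+\sum_{i\ge1}u_iX_i\eta\ge V\eta-2C'(1-u_0).$$
Take $K=3C'$, and note that $3(1-\cos1)>1$. Then
$$q+\nabla\eta\cdot f^\varepsilon\ge\Gamma\quad\text{for almost every }y\text{ and all }u.$$
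The gradient of $\eta$ is bounded, and $q,f^\varepsilon$ are uniformly continuous. For every $\delta>0$, a mollification of $\eta$ therefore satisfies this inequality everywhere, with $\Gamma-\delta$ in place of $\Gamma$. Averaging along any solution of (1.1) gives $J\ge\Gamma-\delta$. Let $\delta\to0$. ∎

## References

[1] A. Agrachev and P. Lee, *Continuity of optimal control costs and its application to weak KAM theory*, arXiv:0909.3826.

[2] O. Alvarez and M. Bardi, *Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations*, Mem. Amer. Math. Soc. **204** (2010).

[3] L. Arnold, *Random Dynamical Systems*, Springer, Berlin, 1998.

[4] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, Boston, 1997.

[5] P. Cannarsa and C. Mendico, *Asymptotic analysis for Hamilton–Jacobi–Bellman equations on Euclidean space*, arXiv:2012.09099.

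[6] H. Furstenberg, *Strict ergodicity and transformation of the torus*, Amer. J. Math. **83** (1961), 573–601.

[7] V. Gaitsgory, *On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems*, SIAM J. Control Optim. **43** (2004), 325–340.

[8] V. Gaitsgory, M. Mammadov and L. Manic, *On stability under perturbations of long-run average optimal control problems*, Pure Appl. Funct. Anal. **2** (2017), 461–476.

[9] C. Marchi, *Continuous dependence estimates for the ergodic problem of Bellman–Isaacs operators via the parabolic Cauchy problem*, ESAIM Control Optim. Calc. Var. **18** (2012), 954–968.

[10] A. Nagel, E. M. Stein and S. Wainger, *Balls and metrics defined by vector fields I: Basic properties*, Acta Math. **155** (1985), 103–147.

[11] L. W. Neustadt, *Optimization, a moment problem, and nonlinear programming*, J. SIAM Ser. A Control **2** (1964), 33–53.

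[12] D. Prandi, *Hölder equivalence of the value function for control-affine systems*, ESAIM Control Optim. Calc. Var. **20** (2014), 1224–1248.

[13] S. N. T. Tu, J. Zhang and S. Zhu, *Convergence rate of Birkhoff average for toral quasi-periodic rotations and applications*, arXiv:2608.02489.

[14] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
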